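# Sharp Hessian growth conditions for an augmented Lagrangian trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the augmented Lagrangian trust region method of Wang and Yuan assumes bounded Hessian approximations $B_k$. We determine how fast these matrices may grow, without changing the method. Assume locally Lipschitz first derivatives, an infinite bounded sequence of iterates, and $\|B_k\|\le M_k$ with $M_k\ge1$ nondecreasing. If $\sum_{i\le k}1/M_i$ is not $O(\log k)$, for instance if $M_k=o(k)$, then some accumulation point is an infeasible stationary point, a KKT point, or a Fritz-John point at which the local error bound fails. If $\sum_k1/M_k^2=\infty$, then some accumulation point is an infeasible stationary point or an approximate KKT point, with no constraint qualification. This second conclusion covers the Powell-symmetric-Broyden update. It also holds for $C^\infty$ constraints when $M_k=O(k^p)$ with $p<1$. Both series conditions are necessary: for every sequence $\{M_k\}$ violating one of them, we construct a run for which the corresponding conclusion fails. In particular, linear growth of $\|B_k\|$ can make the method fail on a linear problem.

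**Keywords:** equality constraints; augmented Lagrangian function; trust region; unbounded Hessian approximations; penalty parameter; convergence

**AMS Subject Classification:** 90C30; 65K05

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives.

Classical augmented Lagrangian methods, such as that of Conn *et al.* [4], keep the multiplier and the penalty parameter fixed until an inner solver meets a gradient tolerance. Niu and Yuan [13] replaced the inner solve by a single trust region step on a quadratic model. Curtis *et al.* [6] and Wang and Yuan [17] developed convergence theories for methods of this kind. In the augmented Lagrangian trust region (ALTR) method of [17], the penalty parameter is doubled when the predicted reduction is small relative to the constraint violation. It is shown there that some accumulation point is an infeasible stationary point, a Karush-Kuhn-Tucker (KKT) point, or a Fritz-John point at which the relaxed constant positive linear dependence (RCPLD) condition [3] fails.

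The analyses in [6,17] rely on bounded model Hessians. This property is hard to guarantee for quasi-Newton updates. For unconstrained problems, Powell [15] showed that it is unnecessary. If $\|B_k\|\le M_k$ with $M_k\ge1$ nondecreasing, the sharp condition for trust region methods is

$$\sum_{k=0}^\infty \frac1{M_k}=\infty, \tag{G1}$$

which allows linear growth (see also [5, Section 8.4]). Growing Hessian approximations have also been treated for a fixed composite nonsmooth function [21] and for convex feasible sets [16]. Complexity bounds have been obtained more recently (see, e.g. [11]). In these works the function being reduced stays the same throughout the run. Such results apply to each inner problem of a classical augmented Lagrangian method.

They do not apply to ALTR. A large $B_k$ makes the predicted reduction small, which raises the penalty parameter at points far from stationarity. The merit function then increases, and the lost progress can be lost again at every later increase. We know of no earlier result that allows unbounded $B_k$ in a single-step augmented Lagrangian method with a penalty rule of this type.

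**Contributions.** We find the exact growth conditions for ALTR. They are

$$\limsup_{k\to\infty}\ \frac1{\log k}\sum_{i=0}^k\frac1{M_i}=\infty \tag{G2}$$

and

$$\sum_{k=0}^\infty\frac1{M_k^2}=\infty. \tag{G3}$$

We have (G3) $\Rightarrow$ (G2) $\Rightarrow$ (G1), because failure of (G2) gives $(k+1)/M_k=O(\log k)$. Condition (G2) holds if $M_k=o(k)$, and (G3) holds if $M_k=O(\sqrt k)$. The following results concern infinite runs with bounded iterates.

Firstly, the alternative proved in [17] remains true under (G2). Moreover, RCPLD can be replaced by the weaker local error bound condition, and the steps need only achieve Cauchy decrease (Theorems 3.5 and 3.9, Corollary 3.8). The error bound has recently been used for classical safeguarded methods in [2,10]. With bounded penalty parameters, (G1) is enough.

Secondly, under (G3) and without any constraint qualification, some accumulation point is an infeasible stationary point or an approximate KKT point. The same holds under (G2) for real analytic constraints, and under $M_k=O(k^p)$, $p<1$, for $C^\infty$ constraints (Theorems 3.5, 3.7 and 3.9). As a consequence, ALTR with the Powell-symmetric-Broyden update needs no assumption on $B_k$ (Corollary 3.10).

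Thirdly, (G2) and (G3) are necessary for their respective conclusions, for every individual sequence $\{M_k\}$ (Theorems 4.2 and 4.3). Thus Powell's condition (G1) is not sufficient for ALTR. It becomes sufficient if the penalty test is replaced by a gradient test (Theorem 3.11).

**Notations.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $h=\frac12\|c\|^2$, so that $\nabla h=A^Tc$. The values at $x_k$ are $f_k,g_k,c_k,A_k$. The letter $C$ denotes a positive constant, independent of the iteration, whose value may change between occurrences.

**Organizations.** Section 2 recalls the method. Section 3 proves the convergence results, and Section 4 shows that the growth conditions are sharp. Section 5 concludes the paper.

## 2. Algorithm description

We begin with the stationarity concepts and the regularity conditions.

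**Definition 2.1** A feasible point $x_*$ is a *KKT point* if $g(x_*)\in\operatorname{Range}A(x_*)^T$. It is a *Fritz-John point* if it is a KKT point or the rows of $A(x_*)$ are linearly dependent. It is an *approximate KKT (AKKT) point* [1] if $g(x^j)-A(x^j)^Ty^j\to0$ for some $x^j\to x_*$ and $y^j\in\mathbb R^m$. A point with $c\ne0$ and $A^Tc=0$ is an *infeasible stationary point*.

Every local minimizer of (1) is an AKKT point, whether or not a constraint qualification holds [1].

**Definition 2.2** At a feasible point $x_*$:

- *RCPLD* holds if $A$ has constant rank near $x_*$.
- The *error bound* holds if $\operatorname{dist}(x,c^{-1}(0))\le\gamma\|c(x)\|$ near $x_*$ for some $\gamma>0$.
- The *Łojasiewicz condition* holds if $\|\nabla h\|\ge\mu h^\theta$ near $x_*$ for some $\mu>0$ and $\theta\in(0,1)$.

The last condition always holds when $c$ is real analytic, by the gradient inequality of Łojasiewicz [12]. The augmented Lagrangian function is
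$$L(x;\lambda,\sigma)=f(x)-\lambda^Tc(x)+\sigma h(x).$$
The next lemma collects known facts [2,3], with short proofs.

**Lemma 2.3** *Let $x_*$ be feasible.*

(i) *RCPLD implies the error bound, and the error bound implies the Łojasiewicz condition with $\theta=\frac12$. If the error bound fails, then $x_*$ is a Fritz-John point.*

(ii) *Suppose that $x^j\to x_*$, $\{\lambda^j\}$ is bounded, $\sigma^j>0$ and $\nabla_xL(x^j;\lambda^j,\sigma^j)\to0$. Then $x_*$ is an AKKT point. It is a KKT point if $\{\sigma^j\}$ is bounded or the error bound holds at $x_*$.*

*Proof* (i) Under RCPLD, the rank theorem makes $c$ linear after local $C^1$ changes of coordinates, which gives the error bound. Since full row rank implies RCPLD, the last assertion follows.

Assume the error bound, and let $x'$ be a feasible point nearest to $x$. Then $c(x)=A(x)(x-x')+O(\|x-x'\|^2)$. Taking the inner product with $c(x)$ gives
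$$\|c(x)\|^2\le\gamma\|\nabla h(x)\|\,\|c(x)\|+C\|c(x)\|^3 .$$
Hence $\|\nabla h\|\ge\|c\|/(2\gamma)$ near $x_*$.

(ii) Take $y^j=\lambda^j-\sigma^jc(x^j)$. Under the error bound, $\sigma^j\|c(x^j)\|\le2\gamma\sigma^j\|\nabla h(x^j)\|$ for large $j$, and the right-hand side is bounded. So $\{y^j\}$ is bounded in both of the stated cases, and any of its accumulation points is a Lagrange multiplier. ■

### 2.1 *Trust region subproblems*

Given a symmetric matrix $B_k$, put
$$\bar g_k=\nabla_xL(x_k;\lambda_k,\sigma_k),\qquad H_k=B_k+\sigma_kA_k^TA_k .$$
The trial step $s_k$ is an approximate solution of
$$\min_{\|d\|\le\Delta_k}\ q_k(d):=\bar g_k^Td+\tfrac12d^TH_kd. \tag{2}$$
We define
$$\mathrm{Pred}_k=-q_k(s_k),\qquad \mathrm{Ared}_k=L(x_k;\lambda_k,\sigma_k)-L(x_k+s_k;\lambda_k,\sigma_k),\qquad \rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.$$
For a fixed $\kappa\in(0,\frac12]$, we require
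$$\|s_k\|\le\Delta_k,\qquad \mathrm{Pred}_k\ge\kappa\|\bar g_k\|\min\Big\{\Delta_k,\frac{\|\bar g_k\|}{\|H_k\|}\Big\}, \tag{3}$$
where the quotient is $+\infty$ if $H_k=0$. In [17] the step must achieve a fixed fraction of the optimal decrease in (2), which implies (3).

### 2.2 *Algorithm framework*

The penalty test of [17] is
$$\mathrm{Pred}_k<\delta_k\sigma_k\min\{\Delta_k\|c_k\|,\|c_k\|^2\}. \tag{4}$$

**Algorithm 1** (ALTR [17])

**Step 0.** Choose $\beta\in(0,1)$, $\nu>1$, $0<\eta<\eta_1<\frac12$ and a compact box $\Lambda\subset\mathbb R^m$. Choose $x_0,\lambda_0,B_0$, $\sigma_0>1$, $\delta_0>0$ and $\Delta_0>0$. Set $R_0=\max\{\|c_0\|,1\}$ and $k=0$.

**Step 1.** If $x_k$ is a KKT point, stop.

**Step 2.** While $\nabla_xL(x_k;\lambda_k,\sigma_k)=0$ and $c_k\neq0$, replace $\sigma_k$ by $\nu\sigma_k$. Then compute $s_k$ satisfying (3).

**Step 3.** If $\rho_k<\eta$, set $\Delta_{k+1}=\|s_k\|/4$, keep $x,\lambda,\sigma,\delta,R$ unchanged, and go to Step 6. Otherwise set $x_{k+1}=x_k+s_k$.

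**Step 4.** If (4) holds, set $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$; otherwise keep both. If $\|c_{k+1}\|\le R_k$, choose $\lambda_{k+1}\in\Lambda$ and set $R_{k+1}=\beta R_k$; otherwise keep both.

**Step 5.** Set
$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,1.5\|s_k\|\},&\rho_k\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|s_k\|\},&\eta\le\rho_k<\eta_1.\end{cases}$$

**Step 6.** Choose $B_{k+1}$, increase $k$ by one, and go to Step 1.

In [17], $\lambda_{k+1}$ is the projection onto $\Lambda$ of a least squares multiplier. Section 3 allows any point of $\Lambda$, and Section 4 uses the least squares choice.

If the loop in Step 2 is executed twice, then $\nabla_xL$ vanishes for two values of $\sigma$. In that case $x_k$ is an infeasible stationary point and the loop never ends. In an infinite run, the loop is therefore executed at most once per iteration.

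From now on, $\sigma_k$ is the value after the loop, and $r_k$ is the value of $\|\nabla_xL\|$ on entering Step 2. Thus $r_k=0$ if the loop is executed, and $r_k=\|\bar g_k\|$ otherwise. In both cases $\bar g_k\ne0$, so $\mathrm{Pred}_k>0$ and $s_k\neq 0$.

## 3. Global convergence

Throughout this section the run is infinite, and the following assumptions hold.

**AS.1** *The first derivatives of $f$ and $c$ are locally Lipschitz continuous.*

**AS.2** *The sequence $\{x_k\}$ is bounded, and $\|B_k\|\le M_k$, where $M_k\ge1$ is nondecreasing.*

The second part of AS.2 only fixes notation, since we may take $M_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}$.

Let $\mathcal S=\{k:\rho_k\ge\eta\}$ be the set of successful iterations. Put $D_k=\mathrm{Ared}_k$ for $k\in\mathcal S$ and $D_k=0$ otherwise. Since $\Delta_{k+1}\le\max\{\Delta_k,1.5\|x_{k+1}-x_k\|\}$, the radii are bounded. Hence a closed ball $K$ contains all iterates and all trial points. The multipliers are bounded too, so
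$$\sigma_k\|\nabla h(x_k)\|\le C(r_k+1). \tag{5}$$

Choose constants $F_0$ and $F$ such that $1\le f(x)-\lambda^Tc(x)+F_0\le F$ for $x\in K$ and $\lambda\in\Lambda\cup\{\lambda_0\}$. Define
$$V_k=h(x_k)+\frac{f_k-\lambda_k^Tc_k+F_0}{\sigma_k},\qquad e_k=|(\lambda_{k+1}-\lambda_k)^Tc_{k+1}|.$$
The first lemma is a form of [17, Lemma 3.1], whose proof is credited there to Powell. It needs no condition on $B_k$.

**Lemma 3.1** *We have $\sum_ke_k<\infty$, $\sum_kD_k/\sigma_k<\infty$ and*
$$V_{k+1}\le V_k-\frac{D_k-e_k}{\sigma_k}. \tag{6}$$
*If $\sigma_k\to\infty$, then $\{\|c_k\|\}$ converges.*

*Proof* If $e_k\ne0$, then $e_k\le CR_k$ and $R_{k+1}=\beta R_k$. Thus $\sum e_k<\infty$.

The step lowers $V_k$ by $D_k/\sigma_k$. The multiplier update raises it by at most $e_k/\sigma_k$, and an increase of the penalty parameter lowers it. This proves (6).

Hence $V_k+\sum_{i\ge k}e_i$ is positive and decreases by at least $D_k/\sigma_k$ at iteration $k$. So $\sum D_k/\sigma_k<\infty$ and $\{V_k\}$ converges. Finally, $0<V_k-h(x_k)\le F/\sigma_k$. ■

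**Lemma 3.2** *Let $\bar x$ be an accumulation point. Suppose that $\|s_k\|\le CD_k/\sigma_k$ for all large $k\in\mathcal S$ with $x_k$ in some ball around $\bar x$. Then $x_k\to\bar x$.*

*Proof* By Lemma 3.1, the accepted steps that start in the ball have finite total length. Take an iterate within half the radius of $\bar x$, so late that the remaining total length is less than half the radius. The sequence then never leaves the ball. It therefore has finite length, and its limit is $\bar x$. ■

The next lemma shows that, away from stationarity, the penalty parameter cannot grow faster than $M_k$. Once this is known, we bound the radii and count the unsuccessful iterations by adapting the argument of Powell [15].

**Lemma 3.3** *Suppose that $\liminf r_k>0$, and that either $\{\sigma_k\}$ is bounded or $\|c_k\|/r_k\to0$. Then there is $k_0$ such that, for all $k\ge k_0$, the loop in Step 2 is not executed and*
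$$\sigma_k\le CM_k, \tag{7}$$
$$D_k\ge\frac{\|\bar g_k\|}{CM_k}\quad\text{if }k\in\mathcal S, \tag{8}$$
$$\sum_{i=0}^k\frac1{M_i^\alpha}\le C+2\sum_{\substack{k_0\le i\le k\\ i\in\mathcal S}}\frac1{M_i^\alpha},\qquad\alpha=1,2. \tag{9}$$

*Proof* Choose $k_0$ and $\varepsilon>0$ with $r_k\ge\varepsilon$ for $k\ge k_0$. For these $k$ the loop is not executed, so $\|\bar g_k\|=r_k$, and $\delta_k\sigma_k^2$ equals a constant $\omega$.

Inequality (7) is trivial if $\{\sigma_k\}$ is bounded. Otherwise, consider an iteration $k\ge k_0$ at which (4) holds. By (3), either
$$\kappa\sigma_k\|\bar g_k\|<\omega\|c_k\|\qquad\text{or}\qquad\kappa\sigma_k\|\bar g_k\|^2<\omega\|c_k\|^2\|H_k\|.$$
Since $\|c_k\|/\|\bar g_k\|\to0$, the first inequality is impossible for large $k$. The second gives $\sigma_k\le o(1)(M_k+C\sigma_k)$. Thus $\sigma_{k+1}\le2M_k$ at every sufficiently late doubling. As $M_k$ is nondecreasing, (7) follows.

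The gradient of $L(\cdot;\lambda_k,\sigma_k)$ is Lipschitz on $K$ with constant $C\sigma_k$. By (7), there is a constant $N$ such that
$$\|H_k\|\le NM_k,\qquad|\mathrm{Ared}_k-\mathrm{Pred}_k|\le NM_k\|s_k\|^2 .$$
Suppose that $\|s_k\|\le\kappa\varepsilon/(2NM_k)$. Then (3) gives $\mathrm{Pred}_k\ge\kappa\varepsilon\|s_k\|$, so $\rho_k\ge\frac12$ and $\Delta_{k+1}\ge\Delta_k$. For all other steps, $\Delta_{k+1}\ge\|s_k\|/4\ge\kappa\varepsilon/(8NM_k)$. With $\tau=\min\{\Delta_{k_0},\kappa\varepsilon/(8N)\}$, induction yields
$$\min\{\Delta_k,\Delta_{k+1}\}\ge\tau/M_k,\qquad k\ge k_0 .$$
Substituting this into (3) proves (8).

For $i>k_0$, put $a_i=\log(\Delta_iM_{i-1}/\tau)\ge0$. Then
$$\log\frac{\Delta_i}{\Delta_{i+1}}=a_i-a_{i+1}+\log\frac{M_i}{M_{i-1}}. \tag{10}$$
The left-hand side is at least $\log4$ if $i\notin\mathcal S$, and at least $-\log1.5$ if $i\in\mathcal S$.

Multiply (10) by $M_i^{-\alpha}$ and sum over $k_0<i\le k$. The weights are nonincreasing and at most one, so the terms $a_i-a_{i+1}$ contribute at most $a_{k_0+1}$. The last terms contribute at most one, because
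$$M_i^{-\alpha}\log(M_i/M_{i-1})\le M_{i-1}^{-1}-M_i^{-1}.$$
Hence the sum of $M_i^{-\alpha}$ over the unsuccessful iterations exceeds the sum over the successful ones by at most a constant. This is (9). ■

**Lemma 3.4** *If* (G1) *holds, then $\liminf r_k/\sigma_k=0$.*

*Proof* Otherwise $r_k\ge\sigma_k/C$ for large $k$, and Lemma 3.3 applies. By (8), $D_k/\sigma_k\ge1/(CM_k)$ for large $k\in\mathcal S$. Lemma 3.1 and (9) then contradict (G1). ■

### 3.1 *Convergence with unbounded penalty parameters*

When $\sigma_k\to\infty$, Lemma 3.1 leaves two cases. We treat the infeasible one first.

**Theorem 3.5** *Let* AS.1–AS.2 *and* (G1) *hold. If $\sigma_k\to\infty$ and $\lim\|c_k\|>0$, then some accumulation point is an infeasible stationary point. If also $\|B_k\|=O(\sigma_k)$, then every accumulation point is one.*

*Proof* Lemma 3.4 and (5) give $\liminf\|\nabla h(x_k)\|=0$, which proves the first assertion.

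Let $\|B_k\|=O(\sigma_k)$, and suppose that $\nabla h(\bar x)\ne0$ at an accumulation point $\bar x$. For large $k$ with $x_k$ near $\bar x$, we have $\|\bar g_k\|\ge\sigma_k/C$ and $\|H_k\|\le C\sigma_k$. For such $k\in\mathcal S$, (3) and the boundedness of the radii give
$$D_k/\sigma_k\ge\min\{\Delta_k,1\}/C\ge\|s_k\|/C .$$
Lemma 3.2 implies $x_k\to\bar x$, contradicting $\liminf\|\nabla h(x_k)\|=0$. ■

For the feasible case we use the quantitative Sard theorem of Yomdin [20], in the following form. *There is a number $N(n,d)$ with this property: for every polynomial $P$ of degree at most $d$ on $\mathbb R^n$, every ball of radius $\varrho$ and every $\gamma>0$, the values of $P$ at the points of the ball where $\|\nabla P\|\le\gamma$ can be covered by $N(n,d)$ intervals of length $\gamma\varrho$.* The following consequence is also due to Yomdin.

**Lemma 3.6** *Let $h\in C^\ell(\mathbb R^n)$ with $\ell\ge2$, and fix $\bar\chi>0$. For $0<\chi\le\bar\chi$, the set $\{h(x):x\in K,\ \|\nabla h(x)\|\le2\chi\}$ can be covered by $C\chi^{-n/\ell}$ intervals of length $C\chi$, with $C$ independent of $\chi$.*

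*Proof* Cover $K$ by $C\chi^{-n/\ell}$ balls of radius $\varrho=\chi^{1/\ell}$ centred in $K$. On each ball, the Taylor polynomial $P$ of degree $\ell-1$ satisfies $|h-P|\le C\chi$ and $\|\nabla h-\nabla P\|\le C\varrho^{\ell-1}$. Apply the theorem with $\gamma=2\chi+C\varrho^{\ell-1}$, and note that $\gamma\varrho\le C\chi$. ■

We can now prove the main result.

**Theorem 3.7** *Let* AS.1–AS.2 *hold and let $c_k\to0$. Suppose that one of the following is true:*

(i) (G3) *holds;*

(ii) *$c\in C^\ell$ for some $\ell\ge2$, and $\liminf_k M_k/k^{\ell/(n+\ell)}=0$;*

(iii) (G2) *holds, and the Łojasiewicz condition holds at every accumulation point.*

*Then $\liminf r_k=0$. Consequently, some accumulation point is an AKKT point, and this point is a KKT point if the error bound holds there.*

*Proof* The last sentence follows from Lemma 2.3(ii). Assume that $\liminf r_k>0$, so that Lemma 3.3 applies. Put
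$$\chi_k=\sigma_k^{-1}+\|\nabla h(x_k)\|.$$
Since $\|\bar g_k\|=r_k$ is bounded away from zero for $k\ge k_0$, (5) gives $\chi_k\le C\|\bar g_k\|/\sigma_k$. Hence (8) implies
$$\frac{D_k}{\sigma_k}\ge\frac{\chi_k}{CM_k},\qquad k\in\mathcal S,\ k\ge k_0. \tag{11}$$

*Case* (i). By (7), $\chi_k\ge1/(CM_k)$. Then (11) and Lemma 3.1 give $\sum_{k\in\mathcal S}M_k^{-2}<\infty$. By (9), this contradicts (G3).

For the other two cases, call a maximal block of consecutive iterations $i\ge k_0$ with the same penalty parameter a *stage*. The stages that meet $[k_0,k]$ have parameters $\sigma_{k_0},2\sigma_{k_0},\dots,\sigma_k$. Fix a stage with parameter $\sigma$, and define on it
$$W_i=V_i+\sigma^{-1}\sum_{j\ge i}e_j .$$
With $F'=F+\sum_je_j$, we have
$$0<W_i-h(x_i)\le F'/\sigma. \tag{12}$$
By (6), $W_i$ is nonincreasing on the stage. By (6) and (11),
$$W_i-W_{i+1}\ge\frac{\chi_i}{CM_i} \tag{13}$$
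whenever $i\in\mathcal S$ and both $i$ and $i+1$ belong to the stage.

Let $\mathcal J$ be a set of successful iterations of the stage on which $\chi_i\ge\chi>0$ and $W_i$ lies in an interval $J$. We claim that
$$\sum_{i\in\mathcal J}\frac1{M_i}\le1+\frac{C|J|}{\chi}. \tag{14}$$
Indeed, for every $i\in\mathcal J$ other than a last element, $(W_{i+1},W_i]$ is contained in $J$, and these intervals are disjoint. So (13) applies to these $i$. A last element contributes at most one.

*Case* (ii). The numbers $\chi_i$ lie in $[\sigma^{-1},\bar\chi]$ for a constant $\bar\chi$. Divide the successful iterations of the stage into classes $\chi\le\chi_i<2\chi$, where $\chi=2^j/\sigma$ and $j\ge0$. By Lemma 3.6 and (12), the values $W_i$ in one class are covered by $C\chi^{-n/\ell}$ intervals of length $C\chi$. By (14), the sum of $1/M_i$ over this class is at most $C\chi^{-n/\ell}$.

Summing over $j$ bounds the contribution of the stage by $C\sigma^{n/\ell}$. We now sum over the stages and use (9) and (7):
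$$\frac{k+1}{M_k}\le\sum_{i=0}^k\frac1{M_i}\le C\sigma_k^{n/\ell}\le CM_k^{n/\ell}.$$
Thus $M_k\ge k^{\ell/(n+\ell)}/C$ for all large $k$, contrary to (ii).

*Case* (iii). The set of accumulation points is compact and $h(x_k)\to0$. After enlarging $k_0$, a finite covering therefore gives common $\mu>0$ and $\theta\in(0,1)$ with $\|\nabla h(x_i)\|\ge\mu h(x_i)^\theta$ for all $i\ge k_0$.

Consider first the successful iterations of the stage with $W_i\le2F'/\sigma$. Since $\chi_i\ge1/\sigma$, (14) shows that their sum of $1/M_i$ is at most $C$.

For the remaining successful iterations, (12) gives $h(x_i)\ge W_i/2$, and so $\chi_i\ge W_i^\theta/C$. Unless $i$ is the last iteration of the stage, concavity and (13) yield
$$W_i^{1-\theta}-W_{i+1}^{1-\theta}\ge(1-\theta)W_i^{-\theta}(W_i-W_{i+1})\ge\frac1{CM_i}.$$
The values $W_i$ are bounded uniformly over all stages, so these iterations also contribute at most $C$.

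At most $1+\log_2\sigma_k$ stages meet $[k_0,k]$. By (9) and (7),
$$S_k:=\sum_{i=0}^k\frac1{M_i}\le C(1+\log M_k)\quad\text{for all }k .$$
Given $k\ge M_0$, let $k'$ be the largest index not exceeding $k$ with $M_{k'}\le k$. The terms with $k'<i\le k$ sum to at most one. Hence $S_k\le S_{k'}+1\le C(1+\log k)$, which contradicts (G2). ■

The following corollary contains [17, Theorem 3.3].

**Corollary 3.8** *Let* AS.1–AS.2 *and* (G2) *hold, and let $c_k\to0$. Then some accumulation point is a KKT point, or a Fritz-John point at which both the error bound and RCPLD fail.*

*Proof* If the error bound fails at some accumulation point, use Lemma 2.3(i). Otherwise, Lemma 2.3(i) verifies the Łojasiewicz condition in Theorem 3.7(iii), and that theorem gives a KKT point. ■

For $C^\infty$ constraints and $M_k=O(k^p)$ with $p<1$, Theorem 3.7(ii) applies with $\ell$ sufficiently large.

### 3.2 *Convergence with bounded penalty parameters*

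In this case Powell's condition suffices, and no constraint qualification is needed.

**Theorem 3.9** *Let* AS.1–AS.2 *and* (G1) *hold. If $\{\sigma_k\}$ is bounded, then $c_k\to0$ and some accumulation point is a KKT point.*

*Proof* For large $k$, the parameters $\sigma_k=\sigma$ and $\delta_k=\delta$ are constant, $r_k=\|\bar g_k\|$, and (4) fails on $\mathcal S$. Lemma 3.4 gives $\liminf\|\bar g_k\|=0$. An unsuccessful iteration leaves the nonzero vector $\bar g_k$ unchanged. Hence $\bar g_k\to0$ along an infinite set $\mathcal K\subseteq\mathcal S$.

Suppose that $\bar x$ is an infeasible accumulation point. For large $k\in\mathcal S$ with $x_k$ near $\bar x$,
$$D_k\ge\eta\delta\sigma\min\{\Delta_k\|c_k\|,\|c_k\|^2\}\ge\|s_k\|/C. \tag{15}$$
By Lemma 3.2, $x_k\to\bar x$. Therefore (15) holds for all large $k\in\mathcal S$, and $s_k\to0$ on $\mathcal S$. On $\mathcal K$, however,
$$D_k\le\|\bar g_k\|\|s_k\|+C\|s_k\|^2=o(\|s_k\|),$$
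a contradiction. Thus $c_k\to0$, and Lemma 2.3(ii) applies along a convergent subsequence of $\mathcal K$. ■

### 3.3 *Quasi-Newton updates*

For $k\in\mathcal S$, let
$$v_k=g_{k+1}-g_k-(A_{k+1}-A_k)^T\lambda_{k+1},\qquad P_k=I-\frac{s_ks_k^T}{\|s_k\|^2}.$$
The Powell-symmetric-Broyden update [14] can be written as
$$B_{k+1}=P_kB_kP_k+Y_k,\qquad Y_k=\frac{v_ks_k^T+s_kv_k^T}{\|s_k\|^2}-\frac{(v_k^Ts_k)s_ks_k^T}{\|s_k\|^4}. \tag{16}$$

**Corollary 3.10** *Let* AS.1 *hold and let $\{x_k\}$ be bounded. Suppose that $B_k$ is updated by* (16) *on successful iterations and is unchanged otherwise. Then some accumulation point is an infeasible stationary point or an AKKT point. In the latter case, it can be chosen so that it is a KKT point if the error bound holds there.*

*Proof* We use the orthogonality behind the least change property of this update (see, e.g. [7]). Since $P_kY_kP_k=0$, the two terms in (16) are orthogonal in the Frobenius inner product. Also $\|Y_k\|_F^2\le2\|v_k\|^2/\|s_k\|^2\le C$. Hence $\|B_{k+1}\|_F^2\le\|B_k\|_F^2+C$, and we may take $M_k=C\sqrt{k+1}$. This sequence satisfies (G3). Now apply Lemma 3.1 and Theorems 3.5, 3.7(i) and 3.9. ■

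Updates for which only $\|B_k\|=O(k)$ is known are not covered by (G2). They can be handled by a gradient test of the kind used in adaptive precision control [8]. This restores the mechanism of the classical methods.

**Theorem 3.11** *Replace* (4) *by the test $\|\bar g_k\|\le\gamma\|c_k\|$, where $\gamma>0$ is fixed. Then the conclusion of Corollary 3.10 holds under* AS.1–AS.2 *and* (G1).

*Proof* The proofs of Lemmas 3.1, 3.3 and 3.4 use (4) only when $\{\sigma_k\}$ is unbounded. If $\{\sigma_k\}$ is bounded, we therefore obtain $\bar g_k\to0$ on an infinite set $\mathcal K\subseteq\mathcal S$, as in Theorem 3.9. For large $k\in\mathcal K$ we have $\gamma\|c_k\|<\|\bar g_k\|$, so Lemma 2.3(ii) gives a KKT point.

If $\sigma_k\to\infty$, then $r_k\le\gamma\|c_k\|$ for infinitely many $k$. Take a convergent subsequence of these iterates. If its limit is feasible, apply Lemma 2.3(ii). Otherwise the limit is an infeasible stationary point by (5). ■

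## 4. Sharpness of the growth conditions

We now return to Algorithm 1 with the test (4). Throughout this section, $\{M_k\}$ is a given nondecreasing sequence with $M_k\ge1$. We take
$$\sigma_0=2,\qquad\delta_0=\tfrac14,\qquad\Delta_0=4,\qquad\lambda_0=0\in\Lambda .$$

We call an infinite run *admissible* if:

- the iterates are bounded and $c_k\to0$;
- every $B_k$ is positive definite, with $\|B_k\|\le M_k$;
- every $s_k$ is the exact solution of (2), and $\rho_k\ge1$;
- the multiplier estimates are the least squares solutions of minimum norm.

In the constructions below these estimates are zero, the loop in Step 2 is never executed, and $\|c_k\|\le1$. Thus $\delta_k\sigma_k^2=1$ and $\Delta_k\ge4$, and (4) becomes
$$\mathrm{Pred}_k<\|c_k\|^2/\sigma_k. \tag{17}$$
The following lemma lets us prescribe steps.

**Lemma 4.1** *Let $\|s\|\le\Delta_k$ and $b=\bar g_k+\sigma_kA_k^TA_ks$, and suppose that $t=-b^Ts>0$. Then*
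$$B_k=\frac{bb^T}{t}+\frac12\Big(I-\frac{ss^T}{\|s\|^2}\Big)$$
*is positive definite, and $\|B_k\|\le\|b\|^2/t+\frac12$. For this matrix, $s$ is the unique solution of* (2), *and $\mathrm{Pred}_k=\frac12(t+\sigma_k\|A_ks\|^2)$. If $f$ and $c$ are linear, then $\rho_k\ge1$.*

*Proof* Both terms of $B_k$ are positive semidefinite. The second vanishes only on multiples of $s$, and $s^TB_ks=t>0$. Moreover $B_ks=-b$, so $H_ks=-\bar g_k$. This gives the solution of (2) and the value $\mathrm{Pred}_k=\frac12s^TH_ks$. For linear data, $\mathrm{Ared}_k=\mathrm{Pred}_k+t/2$. ■

### 4.1 *Necessity of* (G2)

**Theorem 4.2** *Suppose that* (G2) *fails. Then, for some $\varepsilon>0$, Algorithm 1 has an admissible run on the problem*
$$\min_{(w,z)\in\mathbb R^2}\ \varepsilon w\quad\text{s.t.}\quad z=0,$$
*which has no Fritz-John point and no AKKT point. If* (G1) *fails, the run can be chosen with constant $\sigma_k$.*

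*Proof* The gradients $(\varepsilon,0)$ and $(0,1)$ are constant and orthogonal. So the problem has no Fritz-John or AKKT point, the least squares multiplier is zero, and $\nabla_xL$ never vanishes.

We have $(k+1)/M_k\le S_k=O(\log(k+2))$, and hence $\log(k+2)\le C(1+\log M_k)$. Choose $C_*\ge1$ with $S_k\le C_*(1+\log M_k)$ for all $k$, and put $\varepsilon=1/(15C_*)$. Starting from $(0,0)$, we combine two moves. Each begins and ends with $z=0$.

A *wait* is one iteration with $B_k=M_kI$. Its step is $(-\varepsilon/M_k,0)$ and its ratio is $\rho_k=2$. The test (17) fails because $c_k=0$.

A *climb* consists of eight iterations, all obtained from Lemma 4.1. For the present problem,
$$b=(\varepsilon,\sigma_kz_{k+1}),\qquad t=-\varepsilon(w_{k+1}-w_k)-\sigma_kz_{k+1}(z_{k+1}-z_k).$$
Let $\sigma$ be the penalty parameter at the start of the climb, and put $\zeta=\sqrt{\varepsilon/(2\sigma)}$. The iterations are as follows.

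| Iteration | Penalty $\sigma_k$ | Step | $t$ | (17) |
|---|---|---|---|---|
| 1 | $\sigma$ | $(-1,\ \zeta)$ | $\varepsilon/2$ | fails |
| 2–6 | $\sigma,2\sigma,4\sigma,8\sigma,16\sigma$ | $(-\zeta^2/(\varepsilon\sigma_k),\ 0)$ | $\zeta^2/\sigma_k$ | holds |
| 7 | $32\sigma$ | $(3,\ -\zeta/2)$ | $\varepsilon$ | fails |
| 8 | $32\sigma$ | $(-1,\ -\zeta/2)$ | $\varepsilon$ | fails |

We check the last column. In iteration 1, $c_k=0$. In iterations 2–6, $\mathrm{Pred}_k=\zeta^2/(2\sigma_k)$ and $c_k=\zeta$. In iterations 7 and 8, $\mathrm{Pred}_k\ge\varepsilon/2>\zeta^2$.

All steps are shorter than $4$. Throughout the climb, $\|b\|^2\le\varepsilon^2+512\varepsilon\sigma$ and $t\ge\varepsilon/(32\sigma^2)$, so
$$\|B_k\|\le2^{15}\sigma^3 .$$
Iterations 2–6 lower $w$ by less than $\sigma^{-2}\le\frac14$ in total. A climb therefore raises $w$ by an amount between $\frac34$ and $1$, and multiplies the penalty parameter by $32$.

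At the beginning of each move, we climb if $w_k\le0$ and $M_k\ge2^{15}\sigma_k^3$, and we wait otherwise. Since $\{M_k\}$ is nondecreasing, $\|B_k\|\le M_k$ at every iteration. Also $w\le1$ between moves.

We claim that $w\ge-1$ between moves. A climb raises $w$, and a wait from $w_k>0$ ends above $-1$. It remains to consider a wait from $w_k\le0$, after $J$ climbs. Then $\sigma_k=2\cdot32^J$ and $M_k<2^{15}\sigma_k^3=2^{18+15J}$. Hence $\log M_k\le13+11J$, and
$$w_{k+1}\ge\tfrac34J-\varepsilon S_k\ge\tfrac34J-\tfrac1{15}(14+11J)\ge-1 .$$
Thus all iterates satisfy $-3\le w_k\le2$. Finally $z_k\to0$, because either there are finitely many climbs or $\zeta\to0$.

If (G1) fails, use waits only. Then $\sigma_k$ is constant and $\{x_k\}$ converges. ■

The objective can be changed for $|w|>4$ so that the problem has a solution, and this does not affect the run. Theorem 4.2 applies to $M_k=\max\{1,ak\}$ for every $a>0$. In particular, the range $p<1$ obtained for $C^\infty$ constraints cannot be enlarged to $p=1$.

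### 4.2 *Necessity of* (G3)

We need a smooth function with an interval of critical values. The first such function is due to Whitney [19]. We use the device of adding Cantor sets, as in Grinberg [9].

On the middle-thirds Cantor set $\mathcal C$, define
$$\psi\Big(\sum_{i\ge1}2a_i3^{-i}\Big)=\sum_{i\ge1}a_i16^{-i},\qquad a_i\in\{0,1\}.$$
If $t,t'\in\mathcal C$ first differ in digit $i$, then $|t-t'|\ge3^{-i}$ and $|\psi(t)-\psi(t')|\le2\cdot16^{-i}$. Hence $|\psi(t)-\psi(t')|=o(|t-t'|^2)$ uniformly. By Whitney's extension theorem [18], this condition ensures that $\psi$ extends to a $C^2$ function on $\mathbb R$ with $\psi'=\psi''=0$ on $\mathcal C$.

For $z\in\mathbb R^4$, put
$$\varphi(z)=\psi(z^{(1)})+2\psi(z^{(2)})+4\psi(z^{(3)})+8\psi(z^{(4)}).$$
The set $\Gamma=\mathcal C^4$ has diameter $2$, and $\nabla\varphi=0$ on $\Gamma$. Expansion in base $16$ shows that $\varphi(\Gamma)=[0,1]$.

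**Theorem 4.3** *Suppose that* (G3) *fails. Then there is a problem with $C^2$ data, $m=1$ and $n\le5$, on which Algorithm 1 has an admissible run with no AKKT accumulation point.*

*Proof* By Theorem 4.2, we may assume that (G1) holds. Let $Q=\sum_kM_k^{-2}<\infty$, and choose $\varepsilon\in(0,\frac12]$ with $12\varepsilon^2(1+\varepsilon Q)\le1$. Let $\pi$ be a smooth function with $\pi(w)=|w|$ for $|w|\ge\frac12$, and consider
$$\min_{(w,z)\in\mathbb R\times\mathbb R^4}\ \varepsilon\pi(w)\quad\text{s.t.}\quad\varphi(z)=0 .$$
All iterates will satisfy $\frac12\le|w|\le2$ and $z\in\Gamma$. Hence $A_k=0$, $\lambda_k=0$ and $\bar g_k=(\varepsilon\operatorname{sign}w_k,0)$. The first component of $g-A^Ty$ is $\varepsilon\pi'(w)$ for every $y$, so no accumulation point can be an AKKT point.

The run consists of cycles $j=0,1,\dots$. Cycle $j$ starts at iteration $k_j$ from a point $(2(-1)^j,z^j)$, where $k_0=0$. While $|w_k|>1$, we take $B_k=M_kI$. Each such *slow* iteration lowers $|w|$ by $\varepsilon/M_k$, with $\mathrm{Pred}_k=\varepsilon^2/(2M_k)$ and $\rho_k=2$. By (G1), the iterates reach $\frac12<|w_k|\le1$. One further iteration then *jumps* to $(2(-1)^{j+1},z^{j+1})$.

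The indices $k_j$ depend only on $\varepsilon$ and $\{M_k\}$. The slow iterations of each cycle satisfy $\sum1/M_k\ge1/\varepsilon$. Therefore
$$\frac1{M_{k_{j+1}}}\le\varepsilon\sum_{k_j\le k<k_{j+1}}\frac1{M_k^2},\qquad T:=\sum_{j\ge0}\frac1{M_{k_j}}\le1+\varepsilon Q .$$
Define $u_j\in(0,1]$ by
$$u_j^2=\frac1T\sum_{i\ge j}\frac1{M_{k_i}},$$
and choose $z^j\in\Gamma$ with $\varphi(z^j)^2=u_j$. Then $c_k\to0$. It remains to verify the jumps.

In a slow iteration of cycle $j$, we have $\mathrm{Pred}_k<\varepsilon/M_{k_j}$. So (17) holds, and the penalty parameter is doubled, whenever $\sigma_k<M_{k_j}u_j/\varepsilon$. The number $n_j$ of slow iterations is at least $M_{k_j}/\varepsilon$, and $2^{n_j}\ge n_j$. At the jump we therefore have $\sigma_k\ge M_{k_j}u_j/\varepsilon$, which gives
$$\sigma_k(u_j-u_{j+1})\ge\frac{M_{k_j}}{2\varepsilon}(u_j^2-u_{j+1}^2)=\frac1{2\varepsilon T}\ge6\varepsilon. \tag{18}$$

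The jump has length at most $\sqrt{13}<4$. Lemma 4.1 applies with $b=\bar g_k$ and $t=\varepsilon(|w_k|+2)\in(2\varepsilon,3\varepsilon]$. It gives $\|B_k\|\le1\le M_k$ and $\mathrm{Pred}_k\le\frac32\varepsilon$. By (18),
$$\mathrm{Ared}_k=\varepsilon(|w_k|-2)+\frac{\sigma_k}2(u_j-u_{j+1})\ge\tfrac32\varepsilon\ge\mathrm{Pred}_k .$$
Hence $\rho_k\ge1$, and the run is admissible. ■

## 5. Conclusions

For bounded runs of ALTR, we have replaced the boundedness of the Hessian approximations by exact growth conditions. Condition (G2) is necessary and sufficient for the alternative of Wang and Yuan, even when RCPLD is weakened to the error bound. Condition (G3) is necessary and sufficient for reaching an AKKT point or an infeasible stationary point on all problems with locally Lipschitz first derivatives. Both are stronger than Powell's unconstrained condition, and the difference is caused by the penalty test (4).

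In the infeasible case, we obtain stationarity of every accumulation point only when $\|B_k\|=O(\sigma_k)$, which includes the setting of [17]. We do not claim that the exponent in Theorem 3.7(ii) is sharp for finite $\ell$. The matrices in Section 4 are constructed directly, so the examples do not decide whether ALTR converges with the damped BFGS update.
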